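\documentclass[12pt,oneside]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the validity of the bootstrap test for instantaneous causality under time-varying variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\em Abstract:} The wild bootstrap test for instantaneous causality of Giai Gianetto and Ra\"{\i}ssi is revisited. Its null limit, its bootstrap limit and its consistency are derived, under the original assumptions, from one unconditional limit theorem in which the statistic and its replicates are coordinates of the same martingale. This theorem is proved directly: a moment bound gives tightness, and mixing forces every limit to have independent increments, hence to be Gaussian. No martingale central limit theorem, convergence theorem for stochastic integrals or law of large numbers for mixing variables is used. The asymptotic level of the test and the null limits of the Wald statistics are obtained as complements.

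\vspace*{.2cm}\noindent{\em Keywords:} VAR model; Time-varying variance; Instantaneous causality; Wild bootstrap.

\section{Introduction}

Two groups of variables are instantaneously causal, in the sense of Granger (1969), when the current value of one helps to predict the current value of the other once the past is known. In a vector autoregressive (VAR) model this is a property of an off-diagonal block of the innovation variance (see L\"utkepohl (2005)). If the variance moves over time, Wald tests only see the time average of the block, which may vanish although the block does not.

For this reason Giai Gianetto and Ra\"{\i}ssi (2012, GR hereafter) proposed to maximize the norm of the cumulated cross products of residuals, and to calibrate this statistic by a wild bootstrap. Their main result is that the bootstrap reproduces the null limit of the statistic and that the test is consistent. Later contributions include Hirukawa and Ra\"{\i}ssi (2020), who use a similar statistic for linear relations between variances, and Wu, Wu and Xiao (2025), who test instantaneous causality with a U-statistic.

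The proof in GR has two separate halves. The statistic is handled by the martingale central limit theorem and by a theorem of Hansen (1992) on convergence to stochastic integrals. The bootstrap is studied conditionally on the data, following Hansen (2000). This requires a uniform law of large numbers for fourth order products of the innovations, for which GR refer to lemmas of Patilea and Ra\"{\i}ssi (2012). Hirukawa and Ra\"{\i}ssi (2020) follow the same plan. One could instead apply the martingale invariance principle (see \textit{e.g.} Brown (1971) or Whitt (2007)), but its hypothesis on the quadratic variation calls for the same law of large numbers.

In this paper we show that these tools can be dispensed with. Without conditioning, the summands of the statistic and of its replicates form a single mixing martingale difference sequence. The limit of its partial sums can be identified from their \emph{expected} squares, which are Riemann sums, so the random quadratic variation never has to be studied. The conditional statement then takes one line. The only limit theorem borrowed is Lyapunov's, for independent summands. It is used together with the Kolmogorov--Prokhorov compactness criterion and Doob's $L^2$ inequality.

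Each device is classical, and our contribution is the shortcut obtained by combining them. Identifying a limit through asymptotically independent increments is the method of Ros\'en (1967) and Billingsley (1968, Section 19); see Herrndorf (1984) for non stationary sequences under mixing rates. The moment bound which replaces such rates here, and which we reprove, is in Dharmadhikari, Fabian and Jogdeo (1968). The passage from two replicates to a conditional limit is due to Hoeffding (1952), and is developed for the bootstrap by B\"ucher and Kojadinovic (2019).

Section \ref{S2} presents the model and the joint limit theorem. The result of GR is deduced in Section \ref{S3}, where the two complements are also stated. Section \ref{S4} concludes, and the remaining proofs are in the Appendix.

\section{The VAR model with time-varying variance}\label{S2}

The observations $X_{-p+1},\dots,X_T\in\mathbb{R}^d$ follow
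\begin{equation}\label{VAR}
X_t=A\tilde X_{t-1}+u_t,\qquad u_t=G(t/T)\epsilon_t,\qquad 1\le t\le T,
\end{equation}
where $\tilde X_{t-1}=(X_{t-1}',\dots,X_{t-p}')'$, $A=(A_{01},\dots,A_{0p})$ and $\det(I_d-\sum_iA_{0i}z^i)\neq0$ for $|z|\le1$. The dependence on $T$ is left implicit. We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, $[\cdot]$ for the integer part, $\to$ for convergence in probability and $\Rightarrow$ for convergence in distribution (in $D[0,1]$ for processes). Let $(\mathcal F_t)$ be a filtration to which $(\epsilon_t)$ is adapted, for instance its natural one. The framework is that of GR.

\medskip
\noindent\textbf{Assumption A1:} (i) The deterministic function $G$ is bounded on $(0,1]$ and Lipschitz on each interval of a finite partition. Its values are lower triangular with positive diagonal.\\
(ii) The process $(\epsilon_t)$ is $\alpha$-mixing, $E(\epsilon_t\mid\mathcal F_{t-1})=0$, $E(\epsilon_t\epsilon_t'\mid\mathcal F_{t-1})=I_d$, and $\sup_tE\|\epsilon_t\|^{4\mu}<\infty$ for some $\mu>1$.

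\medskip
No mixing rate is imposed. We include in \textbf{A1} two conventions which are tacit in GR. The matrix $\mathcal M=E(\epsilon_t\epsilon_t'\otimes\epsilon_t\epsilon_t')$, which enters their limits, does not depend on $t$. The initial vector $\tilde X_0$ is $\mathcal F_0$-measurable and bounded in $L^2$. Since the powers of the companion matrix decay geometrically, Minkowski's inequality then gives
\begin{equation}\label{L2}
\sup_{T}\max_{0\le t\le T}E\|\tilde X_t\|^2<\infty .
\end{equation}
The residuals are $\hat u_t=X_t-\hat A\tilde X_{t-1}$, where $\hat A$ is any estimator with
\begin{equation}\label{rate}
\hat A-A=o_p(T^{-1/4}).
\end{equation}
GR work with ordinary (OLS) or adaptive least squares, and take as input the stronger property $\hat A-A=O_p(T^{-1/2})$. Both choices are thus covered. For completeness, the Appendix also derives this property from \textbf{A1} for OLS.

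Split $X_t$, $u_t$, $\hat u_t$ and the rows of $G$ into blocks of sizes $d_1$ and $d_2$, indexed by 1 and 2, and put $\Sigma^{jk}=G_jG_k'$. Define
$$\vartheta_t=u_{2t}\otimes u_{1t},\qquad\hat\vartheta_t=\hat u_{2t}\otimes\hat u_{1t},\qquad\Gamma=G_2\otimes G_1,\qquad\sigma=\vect(\Sigma^{12}).$$
The rules of the Kronecker product give
\begin{equation}\label{kron}
\vartheta_t=\Gamma(t/T)(\epsilon_t\otimes\epsilon_t),\qquad\sigma(r)=\Gamma(r)\vect(I_d).
\end{equation}
Let $\xi_t^{(i)}$, $t,i\ge1$, be iid standard Gaussian multipliers, independent of the filtration $(\mathcal F_t)$. For $s\in[0,1]$ and $i\geq1$ set
$$\delta_s^{(0)}=T^{-\frac12}\sum_{t=1}^{[Ts]}\{\hat\vartheta_t-\sigma(t/T)\},\qquad
\delta_s^{(i)}=T^{-\frac12}\sum_{t=1}^{[Ts]}\xi_t^{(i)}\hat\vartheta_t .$$
Finally put $\tilde\Omega=\mathcal M-\vect(I_d)\vect(I_d)'$. Let $K$ and $K^*$ be the continuous centered Gaussian processes with independent increments whose variances at time $s$ are
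\begin{equation}\label{V}
V(s)=\int_0^s\Gamma\tilde\Omega\Gamma'\,dr,\qquad
V^*(s)=\int_0^s\Gamma\mathcal M\Gamma'\,dr=V(s)+\int_0^s\sigma\sigma'\,dr .
\end{equation}
In law these are the Wiener integrals $\int_0^s\Gamma\,dB_{\tilde\Omega}$ and $\int_0^s\Gamma\,dB_{\mathcal M}$ appearing in GR, where the subscript is the variance of the Brownian motion. We write $\Omega=V(1)$.

\begin{lem}\label{joint}
Assume {\bf A1} and \eqref{rate}. For every fixed $B$, as $T\to\infty$,
\begin{equation}\label{main}
(\delta^{(0)},\delta^{(1)},\dots,\delta^{(B)})\Rightarrow(K,K^{(1)},\dots,K^{(B)}),
\end{equation}
where the limiting processes are independent and each $K^{(i)}$ is distributed as $K^*$.
\end{lem}

\begin{rem}
The Riemann sums $T^{-1}\sum_{t\le[Ts]}h(t/T)$ of a bounded piecewise Lipschitz function $h$ converge to $\int_0^sh\,dr$ uniformly in $s$. Hence \eqref{main} yields
\begin{equation}\label{drift}
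\sup_{s\in[0,1]}\Big\|T^{-1}\sum_{t=1}^{[Ts]}\hat\vartheta_t-\int_0^s\sigma\,dr\Big\|\to0,
\end{equation}
as well as $\delta_1^{(0)}\Rightarrow\mathcal N(0,\Omega)$ and $\delta^{(0)}\Rightarrow K$. This covers the three assertions of Lemma 2.1 of GR.
\end{rem}

\section{Tests for instantaneous causality}\label{S3}

The absence of instantaneous causality between $X_{1t}$ and $X_{2t}$ is tested through
$$H_0:\ \sigma=0\text{ on }(0,1]\qquad\text{vs}\qquad H_1:\ \sigma\neq0\text{ on an interval of positive length}.$$
All the statistics are built from $\delta_s=T^{-1/2}\sum_{t\le[Ts]}\hat\vartheta_t$, which equals $\delta_s^{(0)}$ under $H_0$.

\subsection{The bootstrap test}

The statistic of GR and its replicates are
$$S_b=\sup_{s\in[0,1]}\|\delta_s\|^2,\qquad S_b^{(i)}=\sup_{s\in[0,1]}\|\delta_s^{(i)}\|^2,\quad i\ge1 .$$
Let $P^*$ and $E^*$ denote probability and expectation given the data. We write $Y_T\Rightarrow^PY$ when $E^*f(Y_T)\to Ef(Y)$ for every bounded continuous $f$. For $\alpha\in(0,1)$, the test $W_b$ rejects $H_0$ when $S_b$ exceeds the $(1-\alpha)$ quantile $c_T$ of $S_b^{(1)}$ under $P^*$. The following theorem is the main result of GR (their Section 3.2).

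\begin{thm}\label{th}
Assume {\bf A1} and \eqref{rate}.
\begin{itemize}
\item[(a)] Under $H_0$, $S_b\Rightarrow\sup_s\|K(s)\|^2$, and $K$ has the same law as $K^*$.
\item[(b)] Whether or not $H_0$ holds, $\delta^{(1)}\Rightarrow^PK^*$. In particular $S_b^{(1)}\Rightarrow^P\sup_s\|K^*(s)\|^2$.
\item[(c)] Under $H_1$, $T^{-1}S_b\to C:=\sup_s\|\int_0^s\sigma\,dr\|^2>0$ and $P(S_b>c_T)\to1$.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) follows from \eqref{main}, the continuity of the supremum norm and \eqref{V}.

For (b), take $f$ bounded and continuous, and subtract a constant so that $Ef(K^*)=0$. Given the data, $\delta^{(1)}$ and $\delta^{(2)}$ are iid. Therefore \eqref{main} gives
$$E\big[\{E^*f(\delta^{(1)})\}^2\big]=E\big[f(\delta^{(1)})f(\delta^{(2)})\big]\longrightarrow\{Ef(K^*)\}^2=0 .$$

The limit in (c) follows from \eqref{drift}, and $C=0$ would force $\sigma=0$ almost everywhere. By Markov's inequality,
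$$P(c_T>x)=P\{P^*(S_b^{(1)}>x)>\alpha\}\le\alpha^{-1}P(S_b^{(1)}>x).$$
Thus $c_T=O_p(1)$ by \eqref{main}, whereas $S_b\to\infty$.
\end{proof}

\begin{rem}
GR use the letter $K$ in both (a) and (b), with a driving Brownian motion of variance $\mathcal M$. That process is our $K^*$. We keep two symbols because the variances in \eqref{V} differ under $H_1$.
\end{rem}

To pass from Theorem \ref{th} to the level of the test, one needs the limit in (a) to have no atom. This point is not examined in GR, and it requires $\Omega\ne0$. Indeed \textbf{A1} allows $G=I_2$ with $\epsilon_t$ iid uniform on the points $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$, in which case $\vartheta_t=0$. The next result shows that nothing more is needed, and also covers a fixed number of bootstrap draws.

\begin{prop}\label{level}
Assume {\bf A1}, \eqref{rate}, $H_0$ and $\Omega\neq0$. Then $P(S_b>c_T)\to\alpha$. For fixed $1\le k\le B$, the probability that $S_b$ exceeds the $k$th smallest of $S_b^{(1)},\dots,S_b^{(B)}$ tends to $1-k/(B+1)$.
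\end{prop}

The version with $B$ fixed is also consistent, since $\max_{1\le i\le B}S_b^{(i)}=O_p(1)$ under $H_1$.

\subsection{Tests designed for a constant variance}

GR also study the Wald statistics $S_j=\delta_1'\hat\Omega_j^{-1}\delta_1$, $j\in\{st,w,h\}$. The standard and White weight matrices are
$$\hat\Omega_{st}=\Big(T^{-1}\sum_{t=1}^T\hat u_{2t}\hat u_{2t}'\Big)\otimes\Big(T^{-1}\sum_{t=1}^T\hat u_{1t}\hat u_{1t}'\Big),\qquad
\hat\Omega_w=T^{-1}\sum_{t=1}^T\hat\vartheta_t\hat\vartheta_t' .$$
For the third one, regress $\hat\vartheta_t$ on a fixed number $m$ of its lags, with $\hat\vartheta_t=0$ for $t\le0$. If $\hat\Phi$ is the sum of the coefficient matrices and $\hat\Sigma_z$ the average outer product of the residuals, then $\hat\Omega_h=(I-\hat\Phi)^{-1}\hat\Sigma_z(I-\hat\Phi')^{-1}$. Put $\Omega_{st}=\int_0^1\Sigma^{22}dr\otimes\int_0^1\Sigma^{11}dr$.

\begin{prop}\label{wald}
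Under {\bf A1} and \eqref{rate}, $\hat\Omega_{st}\to\Omega_{st}$ and $\hat\Omega_w\to V^*(1)$. Under $H_0$, $S_{st}\Rightarrow\sum_j\lambda_jN_j^2$, where the $N_j$ are iid $\mathcal N(0,1)$ and the $\lambda_j$ are the eigenvalues of $\Omega_{st}^{-1/2}\Omega\,\Omega_{st}^{-1/2}$. If in addition $\Omega$ is nonsingular, then $S_w\Rightarrow\chi^2_{d_1d_2}$ and $S_h\Rightarrow\chi^2_{d_1d_2}$.
\end{prop}

These null limits are those of Proposition 1 of GR. The convergence of $\hat\Omega_w$ is the law of large numbers on which their bootstrap argument rests. Here it is a consequence of Theorem \ref{th}(b).

\section{Conclusion}\label{S4}

The asymptotic theory of the $W_b$ test reduces to one unconditional limit theorem, in which each assumption has a clear role. The martingale property and the moment condition give tightness, mixing gives independent increments, and the regularity of $G$ makes the variances converge. Gaussianity of the multipliers is used only for Proposition \ref{wald}. The other proofs apply to any iid multipliers with mean zero, variance one and a finite moment of order greater than two.

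\section*{Appendix}
\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

The letter $c$ denotes constants which may change from line to line. Three textbook results are used, the last two with an exponent $q>2$.
\begin{itemize}
\item \emph{Doob's inequality.} Martingale differences $y_t$ satisfy $E\max_{k\le T}\|\sum_{t\le k}y_t\|^2\le4\sum_{t\le T}E\|y_t\|^2$.
\item \emph{The Kolmogorov--Prokhorov criterion.} Continuous processes with $Z_T(0)=0$ and
\begin{equation}\label{kolm}
E\|Z_T(s)-Z_T(r)\|^q\le c\,(s-r)^{q/2},\qquad 0\le r<s\le1,
\end{equation}
have relatively compact laws on $C[0,1]$ (Billingsley (1968), Theorems 6.1 and 12.3).
\item \emph{Lyapunov's theorem.} If each row of an array consists of independent centered vectors with total variance $W$, and the sum of their $q$th absolute moments tends to zero, then the row sums converge in law to $\mathcal N(0,W)$.
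\end{itemize}
The mixing coefficient $\alpha_n$ of a sequence $(\eta_t)$ is the supremum of $|P(E_1\cap E_2)-P(E_1)P(E_2)|$ over all $k$, all events $E_1$ determined by $(\eta_t)_{t\le k}$ and all events $E_2$ determined by $(\eta_t)_{t\ge k+n}$. Mixing means that $\alpha_n$ tends to zero. If $f$ and $g$ are $[0,1]$-valued functions of these two parts of the sequence, then writing $f=\int_0^1\mathbf 1_{\{f>x\}}dx$, and likewise for $g$, gives
\begin{equation}\label{cov}
|\Cov(f,g)|\le\alpha_n .
\end{equation}

\begin{lem}\label{fclt}
Let $(\eta_t)$ be $\alpha$-mixing. For each $T$ let $z_1,\dots,z_T$ be vector martingale differences, $z_t$ being a function of $\eta_t$ which may depend on $t$ and $T$. Suppose that $\sup_{t,T}E\|z_t\|^q<\infty$ for some $q>2$, and that $T^{-1}\sum_{t\le[Ts]}E(z_tz_t')$ converges to $W(s)$ for each $s$. Then $T^{-1/2}\sum_{t\le[Ts]}z_t$ converges in law to the continuous centered Gaussian process with independent increments and variance function $W$.
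\end{lem}

\begin{proof}
Let $Z_T(s)=T^{-1/2}\int_0^{Ts}z_{\lceil x\rceil}dx$ be the polygonal version of the process. The two versions differ by at most $T^{-1/2}\max_t\|z_t\|$, whose $q$th moment is at most $cT^{1-q/2}$. It is therefore enough to treat $Z_T$.

\emph{Compactness.} Let $Y_0=0,Y_1,\dots,Y_n$ be a real martingale whose increments have $q$th moments at most $c$, and put $M=\max(1,E|Y_1|^q,\dots,E|Y_n|^q)$. By Taylor's formula,
$$|x+y|^q\le|x|^q+q|x|^{q-2}xy+c\,(|x|^{q-2}y^2+|y|^q).$$
Take $x=Y_{j-1}$ and $y=Y_j-Y_{j-1}$. The linear term has mean zero, so H\"older's inequality gives $E|Y_j|^q-E|Y_{j-1}|^q\le cM^{1-2/q}$. Summing over $j$ yields $M\le cnM^{1-2/q}$, that is $M\le cn^{q/2}$.

If $s-r\ge1/T$, then $T^{1/2}\{Z_T(s)-Z_T(r)\}$ is a sum of at most $3T(s-r)$ of the $z_t$, with deterministic weights in $[0,1]$. The bound just proved, applied to each coordinate, gives \eqref{kolm}. If $s-r<1/T$, Minkowski's inequality bounds the $L^q$ norm of $Z_T(s)-Z_T(r)$ by $cT^{1/2}(s-r)\le c(s-r)^{1/2}$, and \eqref{kolm} holds again.

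\emph{Identification.} Let $Z$ be the limit in $C[0,1]$ of a subsequence. It inherits \eqref{kolm} by Fatou's lemma. Since \eqref{kolm} makes $\|Z_T(s)\|^2$ uniformly integrable and the $z_t$ are uncorrelated, $Z(s)$ has mean zero and variance $W(s)$.

Fix $r_1<\dots<r_k<r<s$. The vector $(Z_T(r_1),\dots,Z_T(r_k))$ depends on the $\eta_t$ with $t<Tr_k+1$, and $Z_T(s)-Z_T(r)$ on those with $t>Tr$. The gap tends to infinity. Applying \eqref{cov} to continuous $[0,1]$-valued functions of these two vectors shows that $Z(s)-Z(r)$ is independent of $(Z(r_1),\dots,Z(r_k))$. Letting $r\downarrow r_k$, we see that $Z$ has independent increments.

Now cut $[r,s]$ into $n$ equal parts. Then $Z(s)-Z(r)$ is a sum of $n$ independent centered vectors whose $q$th moments add up to at most $cn^{1-q/2}$. By Lyapunov's theorem its law is $\mathcal N(0,W(s)-W(r))$. All subsequential limits thus have the announced law, and the whole sequence converges.
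\end{proof}

Below, martingale differences refer to the filtration obtained by adding to $\mathcal F_t$ the multipliers up to time $t$. By independence, this preserves the conditional moments in \textbf{A1}.

\begin{lem}\label{res}
Assume {\bf A1} and \eqref{rate}. For $w_t=1$, and for $w_t=\xi_t^{(i)}$,
$$\max_{k\le T}\Big\|T^{-\frac12}\sum_{t=1}^kw_t(\hat u_t\hat u_t'-u_tu_t')\Big\|\to0 .$$
\end{lem}

\begin{proof}
With $D=\hat A-A$ we have
$$\hat u_t\hat u_t'-u_tu_t'=-D\tilde X_{t-1}u_t'-u_t\tilde X_{t-1}'D'+D\tilde X_{t-1}\tilde X_{t-1}'D' .$$
The $w_t\tilde X_{t-1}u_t'$ are martingale differences with second moments $\|G(t/T)\|^2E\|\tilde X_{t-1}\|^2\le c$, by \eqref{L2}. By Doob's inequality their partial sums are $O_p(T^{1/2})$ uniformly in $k$. Also $\sum_{t\le T}|w_t|\,\|\tilde X_{t-1}\|^2$ has mean at most $cT$. The maximum is therefore $O_p(\|D\|+T^{1/2}\|D\|^2)=o_p(1)$.
\end{proof}

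\begin{proof}[\bf Proof of Lemma \ref{joint}]
The entries of $\hat\vartheta_t-\vartheta_t$ are entries of $\hat u_t\hat u_t'-u_tu_t'$. By Lemma \ref{res} we may thus replace $\hat\vartheta_t$ by $\vartheta_t$ in all the processes. We apply Lemma \ref{fclt} to
$$\eta_t=(\epsilon_t',\xi_t^{(1)},\dots,\xi_t^{(B)})',\qquad
z_t=\big(\vartheta_t'-\sigma(t/T)',\ \xi_t^{(1)}\vartheta_t',\dots,\xi_t^{(B)}\vartheta_t'\big)' .$$
To see that $(\eta_t)$ is mixing, take $E_1$ and $E_2$ as in the definition of $\alpha_n$, with $n\ge1$. Integrating the multipliers out of their indicators leaves $[0,1]$-valued functions $f$ of $(\epsilon_t)_{t\le k}$ and $g$ of $(\epsilon_t)_{t\ge k+n}$. The two events involve disjoint sets of multipliers, so $P(E_1\cap E_2)-P(E_1)P(E_2)=\Cov(f,g)$, and \eqref{cov} for $(\epsilon_t)$ applies.

By \eqref{kron} and \textbf{A1}, the $z_t$ are martingale differences bounded in $L^{2\mu}$. The multipliers are independent, centered and of unit variance, so
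$$E(z_tz_t')=\mathrm{diag}\big(\Gamma\tilde\Omega\Gamma',\Gamma\mathcal M\Gamma',\dots,\Gamma\mathcal M\Gamma'\big)(t/T).$$
The Riemann sums of this function converge to $W=\mathrm{diag}(V,V^*,\dots,V^*)$. Lemma \ref{fclt} gives a Gaussian limit with covariance function $W(\min(r,s))$. Its blocks are uncorrelated, hence independent.
\end{proof}

This completes the proof of Theorem \ref{th}. It remains to treat the OLS estimator and the two complements.

\begin{proof}[\bf Proof of \eqref{rate} for OLS]
Put $Q=T^{-1}\sum_t\tilde X_{t-1}\tilde X_{t-1}'$. By Doob's inequality, $(\hat A-A)Q=T^{-1}\sum_tu_t\tilde X_{t-1}'=O_p(T^{-1/2})$. It suffices to show that $Q^{-1}=O_p(1)$. As in instrumental variable arguments, let $e_t=(\epsilon_{t-1}',\dots,\epsilon_{t-p}')'$ and $J=T^{-1}\sum_{t>p}\tilde X_{t-1}e_t'$, which is $O_p(1)$.

The $(i,j)$ block of $J$ is $T^{-1}\sum_{t>p}X_{t-i}\epsilon_{t-j}'$. Both $X_{t-l}\epsilon_t'$, for $l\ge1$, and $X_t\epsilon_t'-G(t/T)$ are martingale differences bounded in $L^2$. Hence the block tends to zero if $i>j$, and to $\bar G=\int_0^1G\,dr$ if $i=j$. As $\bar G$ is triangular with positive diagonal, $\det J\to(\det\bar G)^p>0$, so $J^{-1}=O_p(1)$. By the Cauchy--Schwarz inequality, for all vectors $a$,
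$$\|a\|^2\le\|J^{-1}\|^2\|J'a\|^2\le\|J^{-1}\|^2\Big(T^{-1}\sum_{t>p}\|e_t\|^2\Big)\,a'Qa .$$
Thus $Q^{-1}=O_p(1)$ and $\hat A-A=O_p(T^{-1/2})$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{level}]
We first show that $S=\sup_s\|K(s)\|^2$ has no atom, by the familiar device of isolating one Gaussian coordinate (see Tsirelson (1975) for general Gaussian suprema). The kernels of the matrices $V(s)$ are nested, so those which are proper subspaces have a largest member. Choose $a$ outside it, with $a'\Omega a=1$, and put
$$N=a'K(1),\qquad h(s)=V(s)a,\qquad R=K-Nh .$$
Then $N$ is standard Gaussian and independent of $R$. Moreover $h(1)\neq0$, and $h(s)=0$ only where $V(s)=0$, in which case $R(s)=0$. Hence the maximum $\varphi(x)=\max_s\|R(s)+xh(s)\|^2$ is always attained at some $s$ with $h(s)\ne0$. For such an $s$ the squared norm is strictly convex in $x$. It follows that $\varphi$ is strictly convex and takes each value at most twice. Conditioning on $R$ shows that $S=\varphi(N)$ has a continuous distribution function $F$.

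If $F(x)<1-\alpha<F(y)$, Theorem \ref{th} gives $P(x<c_T\le y)\to1$. So the limit points of $P(S_b>c_T)$ lie between $1-F(y)$ and $1-F(x)$, and both bounds can be taken arbitrarily close to $\alpha$. Finally, by \eqref{main}, $(S_b,S_b^{(1)},\dots,S_b^{(B)})$ converges to a vector of iid copies of $S$, which has no ties almost surely. The rank of $S_b$ is therefore asymptotically uniform on $\{1,\dots,B+1\}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{wald}]
Lemma \ref{res} and Doob's inequality for $u_tu_t'-E(u_tu_t')$ give $T^{-1}\sum_t\hat u_t\hat u_t'\to\int_0^1GG'dr$, hence $\hat\Omega_{st}\to\Omega_{st}$. Given the data, $\delta_1^{(1)}$ is exactly $\mathcal N(0,\hat\Omega_w)$. By Theorem \ref{th}(b), for every vector $a$,
$$\exp(-a'\hat\Omega_wa/2)=E^*\cos(a'\delta_1^{(1)})\to\exp(-a'V^*(1)a/2),$$
so $\hat\Omega_w\to V^*(1)$. Under $H_0$ we have $V^*(1)=\Omega$ and $\delta_1\Rightarrow\mathcal N(0,\Omega)$, which gives the limits of $S_{st}$ and $S_w$.

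For $S_h$, apply the same Gaussian identity to $T^{-1/2}\sum_t\xi_t^{(1)}(\hat\vartheta_t-\vartheta_t)$, which tends to zero by Lemma \ref{res}. This gives $T^{-1}\sum_t\|\hat\vartheta_t-\vartheta_t\|^2\to0$, so the hats may be removed from all sample second moments. For $j\ge1$, split $T^{-1}\sum_{t>j}\vartheta_t\vartheta_{t-j}'$ according to whether $\|\vartheta_{t-j}\|\le L$ or not. Under $H_0$ the first part tends to zero by Doob's inequality. The second has $L^1$ norm at most $cL^{1-\mu}$ by the Cauchy--Schwarz inequality. As $L$ is arbitrary, the whole average tends to zero. The Gram matrix of the lags thus tends to $I_m\otimes\Omega$, the regression coefficients tend to zero, and $\hat\Omega_h\to\Omega$.
\end{proof}

\section*{References}
\begin{description}
\item[]{\sc Billingsley, P.} (1968) \textit{Convergence of Probability Measures}. Wiley, New York.

\item[]{\sc Brown, B.M.} (1971) Martingale central limit theorems. \textit{Annals of Mathematical Statistics} 42, 59-66.

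\item[]{\sc B\"ucher, A., and Kojadinovic, I.} (2019) A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \textit{Journal of Theoretical Probability} 32, 1145-1165.

\item[]{\sc Dharmadhikari, S.W., Fabian, V., and Jogdeo, K.} (1968) Bounds on the moments of martingales. \textit{Annals of Mathematical Statistics} 39, 1719-1723.

\item[]{\sc Giai Gianetto, Q., and Ra\"{\i}ssi, H.} (2012) Testing instantaneous causality in presence of non constant unconditional variance. arXiv:1207.3246 (the version referred to here). Journal version: \textit{Journal of Business and Economic Statistics} 33 (2015), 46-53.

\item[]{\sc Granger, C.W.J.} (1969) Investigating causal relations by econometric models and cross-spectral methods. \textit{Econometrica} 37, 424-438.

\item[]{\sc Hansen, B.E.} (1992) Convergence to stochastic integrals for dependent heterogeneous processes. \textit{Econometric Theory} 8, 489-500.

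\item[]{\sc Hansen, B.E.} (2000) Sample splitting and threshold estimation. \textit{Econometrica} 68, 575-603.

\item[]{\sc Herrndorf, N.} (1984) A functional central limit theorem for weakly dependent sequences of random variables. \textit{Annals of Probability} 12, 141-153.

\item[]{\sc Hirukawa, J., and Ra\"{\i}ssi, H.} (2020) Investigating linear relationships between non constant variances of economic variables. arXiv:2003.12814.

\item[]{\sc Hoeffding, W.} (1952) The large-sample power of tests based on permutations of observations. \textit{Annals of Mathematical Statistics} 23, 169-192.

\item[]{\sc L\"utkepohl, H.} (2005) \textit{New Introduction to Multiple Time Series Analysis}. Springer, Berlin.

\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2012) Adaptive estimation of vector autoregressive models with time-varying variance: application to testing linear causality in mean. \textit{Journal of Statistical Planning and Inference} 142, 2891-2912.

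\item[]{\sc Ros\'en, B.} (1967) On the central limit theorem for sums of dependent random variables. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 7, 48-82.

\item[]{\sc Tsirelson, B.S.} (1975) The density of the distribution of the maximum of a Gaussian process. \textit{Theory of Probability and its Applications} 20, 847-856.

\item[]{\sc Whitt, W.} (2007) Proofs of the martingale FCLT. \textit{Probability Surveys} 4, 268-302.

\item[]{\sc Wu, J., Wu, R., and Xiao, Z.} (2025) A nonparametric test for instantaneous causality with time-varying variances. \textit{Econometric Theory}, doi:10.1017/S0266466624000409.
\end{description}

\end{document}
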